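# The Price of Finite Memory in a Threshold-Type Restless Bandit With No Observable States

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a one-armed restless bandit in which a two-state Markov chain is seen only through a noisy binary reward. Even a threshold policy must track a real-valued belief, and we ask how much discounted reward is lost with only $N$ memory states. Let $\beta$ be the discount factor and $b=\log_2(1/\beta)$. For every arm whose optimal policy has finitely many thresholds, a controller designed for the initial belief loses at most $N^{-2-2b+o(1)}$. One controller serving all initial beliefs loses at most $N^{-2-b+o(1)}$. For no $\beta$ can either exponent be improved over this class. For each $\delta>0$ we construct a fixed Gilbert–Elliott arm, with one threshold and an absorbing bad state, whose losses at the worst initial belief are at least constant multiples of $N^{-2-2b-\delta}$ and $N^{-2-b-\delta}$ for all $N$. The exponent $2+b$ is also sharp for approximating the value function by $N$ linear pieces.**

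## I. Introduction

Suppose that a recommender decides in each session whether to show an item, and learns about the user only from clicks. A threshold rule shows the item when the posterior probability of interest is high enough. The rule is easy to state, but the posterior depends on the whole history of clicks. A system that stores a few bits per user must merge histories, and it loses reward whenever it merges two that call for different future decisions.

A transmitter choosing between a Markovian link and a link of fixed quality is in the same position. It sees only acknowledgements, and its protocol is a finite-state machine. In both settings we would like to know what one more bit of memory is worth.

Meshram, Manjunath and Gopalan [1] model both systems by one restless arm with two hidden states. They show that the value function is convex and give evidence for a single threshold. They also report piecewise linear value functions in numerical examples. We determine how much simplification the threshold structure can guarantee.

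### A. Related Work

Threshold optimality has since been proved under restrictions on the transition probabilities [2], and for a related sensing model under a restriction on the discount factor [3]. Sondik [4] showed that finitely transient policies have piecewise linear values. He approximated other policies using the preimages of their switching points, and we use the same preimages.

Convexity alone gives error $O(N^{-2})$ with $N$ linear pieces [5]. This order is optimal for smooth strongly convex functions; see [6] for the consequences in control. Under filter stability assumptions, Kara and Yüksel [7] bound the loss of finite-window policies exponentially in the window length, and hence polynomially in the number of memory states. Kutay, Eryilmaz and Shroff [8] give an information-theoretic lower bound for finite-state controllers. It separates beliefs with different optimal actions, so it gives no rate in $N$ when there are two actions. We know of no published matching exponents for the present model.

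Two ideas are borrowed from other areas. Our upper bound counts pieces on short intervals, as Misiurewicz and Szlenk [9] do for interval maps. Our lower bound adapts Garsia's separation argument for Bernoulli convolutions [10] to Shiryaev's change-detection statistic [11].

### B. Our Contribution

Theorem 1 gives the exponents $2+2b$ and $2+b$ for every arm with finitely many thresholds. The main step shows that all but $N^{-b+o(1)}$ of the curvature of the value function sits at $N$ points. This is what takes the rates beyond those available from convexity.

Theorem 2 shows that both exponents are best possible for every $\beta$, already with one threshold and action-independent transitions. In the worst case, then, each extra bit asymptotically multiplies the loss of a tailored controller by $\beta^2/4$. The hard arm does not depend on $N$, and the controller may randomize and use a clock. The arm has an absorbing bad state and a suitably chosen passive reward. The lower bounds hold for all $N$ at the worst initial belief. For a generic passive reward in an interval, the bound for tailored controllers also holds at one fixed initial belief for infinitely many $N$.

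Section II sets up the model. Section III proves the upper bounds, Section IV constructs the examples, and Section V discusses what remains open.

## II. Model Description and Preliminaries

We use the notation of [1]. The hidden state is $X_t\in\{0,1\}$, and $\pi$ denotes the belief that it is $0$.

- If the arm is sampled in state $i$, the reward is $1$ with probability $r_i$ and $0$ otherwise, where $r_0<r_1$. The reward is observed, and the chain independently moves to state $0$ with probability $\mu_i$.
- If the arm is not sampled, the reward is $r_2\in\mathbb R$, and the chain moves to state $0$ with probability $\lambda_i$.

The *outcome* of a slot is the observed reward $y\in\{0,1\}$ in the first case and $y=2$ in the second. Define

$$
A_1=\begin{pmatrix}r_0&0\\0&r_1\end{pmatrix}\begin{pmatrix}\mu_0&1-\mu_0\\ \mu_1&1-\mu_1\end{pmatrix},\qquad
A_2=\begin{pmatrix}\lambda_0&1-\lambda_0\\ \lambda_1&1-\lambda_1\end{pmatrix},
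$$

and obtain $A_0$ from $A_1$ by replacing $r_i$ with $1-r_i$.

For a nonnegative matrix $A$, let $\|A\|$ be the sum of its entries. Define $P_A$, $\gamma_A$ and, for a function $f$ on $[0,1]$, $f^A$ by

$$
(\pi,1-\pi)A=P_A(\pi)\,\big(\gamma_A(\pi),1-\gamma_A(\pi)\big),\qquad f^A(\pi)=P_A(\pi)f(\gamma_A(\pi)).
$$

We put $f^A=0$ where $P_A=0$. Then $(f^{A'})^A=f^{AA'}$, and $f^A$ is affine if $f$ is. For a word $v=v_1\cdots v_n$ of outcomes, put $A_v=A_{v_1}\cdots A_{v_n}$ and write $P_v,\gamma_v$ for $P_{A_v},\gamma_{A_v}$.

Fix $\beta\in(0,1)$ and let $\rho(\pi)=\pi r_0+(1-\pi)r_1$. The optimal discounted reward is the unique bounded solution of

$$
V=\max\{V_S,V_{NS}\},\qquad V_S=\rho+\beta(V^{A_0}+V^{A_1}),\qquad V_{NS}=r_2+\beta V^{A_2}. \tag{1}
$$

The value of each strategy is affine in $\pi$, with slope at most $(1+|r_2|)/(1-\beta)$ in absolute value. Hence $V$ is convex and Lipschitz. Its second derivative is a finite measure $\kappa$ on $(0,1)$, whose total mass we denote by $\kappa_0$. An atom of $\kappa$ is a *kink* of $V$.

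The arm has *finitely many thresholds* if there is a finite set $\Theta$ such that, on each component of $(0,1)\setminus\Theta$, one action is optimal throughout.

An *$N$-state controller* has a memory $s_t\in\{1,\dots,N\}$. It chooses its action from $s_t$, and chooses $s_{t+1}$ from $s_t$ and the outcome. Both choices may depend on $t$ and on fresh randomness. Let $J_s(\pi)$ be its value from memory state $s$ and belief $\pi$. This function is affine and at most $V$. Taking infima over $N$-state controllers, define

$$
L_N(\pi)=\inf\big[V(\pi)-\max_sJ_s(\pi)\big],\qquad L_N=\sup_\pi L_N(\pi),
$$

$$
E_N=\inf\,\max_\pi\big[V(\pi)-\max_sJ_s(\pi)\big].
$$

In $L_N$ the whole controller may depend on the initial belief. In $E_N$ only its starting state may. Finally, let $D_N$ be the infimum of the uniform distance from $V$ to a piecewise affine function with at most $N$ pieces. Then $D_N\le E_N$.

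*Property 1 (Transport of curvature):* Let $A$ be nonnegative. If $\det A=0$, then $V^A$ is affine. Otherwise the following hold.

1) The map $\gamma_A$ is injective from $(0,1)$ into $(0,1)$. It does not increase distances in the coordinate $\log\frac{\pi}{1-\pi}$.

2) The second derivative $\kappa^A$ of $V^A$ satisfies, for Borel $Z\subset(0,1)$,

$$
\kappa^A(Z)=\int_{\gamma_A(Z)}\frac{|\det A|}{P_A(\gamma_A^{-1}(t))}\,\kappa(dt)\le\|A\|\,\kappa(\gamma_A(Z)). \tag{2}
$$

*Proof:* If $\det A=0$, then $\gamma_A$ is constant where it is defined, which gives the first claim. Otherwise $A$ has no zero row or column. The odds $z=\pi/(1-\pi)$ are mapped injectively to $z'=(A_{00}z+A_{10})/(A_{01}z+A_{11})$. The derivative of $\log z'$ with respect to $\log z$ is a difference of two numbers in $[0,1]$. This proves 1).

Up to an affine function, $V(\pi)$ equals $\int(\pi-t)_+\,\kappa(dt)$, and so $V^A$ equals $\int\big(P_A\cdot(\gamma_A-t)\big)_+\,\kappa(dt)$. The function $P_A\cdot(\gamma_A-t)$ is affine, and its slope at a zero is $P_A\gamma_A'=\det A/P_A$. This gives the equality in (2). For the inequality, $|\det A|$ is at most the product of the row sums, while $P_A$ is at least the smaller row sum. ∎

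*Lemma 1 (Using the initial belief):* $L_{2N}\le\beta^{-1}N^{-b}E_N$.

*Proof:* Let $n=\lfloor\log_2N\rfloor$. Play optimally for $n$ slots while recording the outcomes, which takes at most $2^n-1$ states. Then start a given $N$-state controller in its best state for the current belief. The loss is at most $\beta^n\le\beta^{-1}N^{-b}$ times the worst-case loss of that controller. ∎

## III. General Results

We first show that the curvature of $V$ is concentrated at few points. We then turn this into a controller.

*Lemma 2 (Concentration of curvature):* Suppose that the arm has finitely many thresholds. Fix $k\ge1$ and put $Q=2^{k+1}$. There is an integer $C\ge1$ such that, for every $n\ge 0$, some finite set $F$ satisfies

$$
|F|\le CnQ^n,\qquad \kappa\big((0,1)\setminus F\big)\le\kappa_0(Cn+1)(4\beta^k)^n. \tag{3}
$$

*Proof:* Call $\pi\in(0,1)$ a *cut* if $\gamma_v(\pi)\in\Theta$ for some word $v$ with $0\le|v|<k$ and $\det A_v\ne0$. There are finitely many cuts.

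Let $I$ be an open interval without cuts. For each such word $v$, one action is optimal throughout $\gamma_v(I)$. Expand (1) $k$ times on $I$, stopping a branch when its matrix becomes singular. By Property 1,

$$
V=\text{an affine function}+\beta^k\sum_{v\in T}V^{A_v}\quad\text{on } I,
$$

where $T$ consists of at most $2^k$ words of length $k$ with nonsingular matrices. Since $A_0+A_1$ and $A_2$ are stochastic, $\sum_{v\in T}\|A_v\|\le2$. Hence

$$
\kappa(Z)\le2\beta^k\max_{v\in T}\kappa(\gamma_v(Z))\qquad(Z\subset I), \tag{4}
$$

where an empty maximum is zero.

Choose $h>0$ smaller than the log-odds distance between any two cuts. Call an open interval *short* if its log-odds length is at most $h$. A short interval contains at most one cut, and its images under nonsingular words are short.

We claim that every short interval $I$ contains a set $F$ with

$$
|F|\le Q^n-1,\qquad\kappa(I\setminus F)\le\kappa_0(4\beta^k)^n. \tag{5}
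$$

For $n=0$ take $F=\emptyset$. To pass from $n$ to $n+1$, remove the cut of $I$, if there is one. At most two intervals remain, and each has at most $2^k$ images in (4). Apply (5) to each image, and let $F$ consist of the cut and the preimages of the sets obtained. Then $|F|\le1+Q(Q^n-1)\le Q^{n+1}-1$. By (4), the remaining mass is at most $4\beta^k\cdot\kappa_0(4\beta^k)^n$. This proves (5).

Now enlarge the set of cuts to a nonempty finite set $G$ such that all components of $(0,1)\setminus G$, except the two extreme ones, are short. Put $C=|G|$. We prove (3) by induction, with an arbitrary open interval $I$ in place of $(0,1)$. The case $n=0$ is again trivial.

The set $I\setminus G$ consists of at most $C$ short intervals and at most two other intervals, which contain no cuts. On the short ones use (5) at level $n+1$. On the other two use (4) and the induction hypothesis as above. The number of points removed is at most

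$$
C+C(Q^{n+1}-1)+Q\cdot CnQ^n=C(n+1)Q^{n+1}.
$$

The mass left is at most $\kappa_0(C+Cn+1)(4\beta^k)^{n+1}$, as required. ∎

Taking $k$ with $4\beta^k<1$ shows in particular that $\kappa$ is purely atomic.

*Lemma 3 (From a partition to a controller):* Let $0=p_0<\dots<p_M=1$ satisfy $p_j-p_{j-1}\le h$ and $\kappa((p_{j-1},p_j))\le\eta$ for all $j$. Then

$$
E_M\le \frac{h\eta}{(1-\beta)^2}.
$$

The bound is achieved by a deterministic, time-invariant controller.

*Proof:* Let $c_j$ be the midpoint of $I_j=[p_{j-1},p_j]$. Say that a supporting line of $V$ *belongs to* $I_j$ if it touches $V$ in $I_j$ and its slope lies in $[V'(p_{j-1}+),V'(p_j-)]$. Two such lines meet in $I_j$. They therefore differ by at most $h\eta$ on $I_j$ and by at most $\eta$ on $[0,1]$. Each is within $h\eta$ of $V$ on $I_j$.

Choose an action that is optimal at $c_j$, and let $R_j$ be its mean reward, either $\rho$ or $r_2$. For each outcome $y$ of this action with $A_y\neq0$, choose a cell $I_{j(y)}$ containing $\gamma_y(c_j)$. Choose also a line $\ell_{j,y}$ that belongs to this cell and touches $V$ at $\gamma_y(c_j)$. By (1), the affine function

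$$
\ell_j=R_j+\beta\sum_y\ell_{j,y}^{A_y}
$$

lies below $V$ and touches it at $c_j$. Thus it belongs to $I_j$.

In state $j$, the controller plays the chosen action and moves to $j(y)$ on outcome $y$. Its values satisfy $J_j=R_j+\beta\sum_yJ_{j(y)}^{A_y}$. The affine functions $d_j=\ell_j-J_j$ therefore satisfy

$$
d_j=\beta\sum_y\big(\ell_{j,y}-\ell_{j(y)}+d_{j(y)}\big)^{A_y}. \tag{6}
$$

Let $d=\max_j\|d_j\|_\infty$ and $d'=\max_j|d_j(c_j)|$. Equation (6) gives $d\le\beta(\eta+d)$, so $\eta+d\le\eta/(1-\beta)$. Each $d_j$ has slope at most $2d$ in absolute value, so $|d_j|\le d'+hd$ on $I_j$. Evaluating (6) at $c_j$ now gives $d'\le\beta(h\eta+hd+d')$. Hence, on $I_j$,

$$
V-J_j\le h\eta+hd+d'\le\frac{h(\eta+d)}{1-\beta}\le\frac{h\eta}{(1-\beta)^2}.\qquad∎
$$

*Theorem 1 (Upper bounds):* If the arm has finitely many thresholds, then for every $\delta>0$,

$$
D_N\le E_N=O\big(N^{-2-b+\delta}\big),\qquad L_N=O\big(N^{-2-2b+\delta}\big).
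$$

The constants depend on the arm, $\beta$ and $\delta$. Deterministic, time-invariant controllers suffice.

*Proof:* Take $F$ from Lemma 2 with $n\ge1$. Put $M=CnQ^n$, and let $R$ be the mass of $\kappa$ outside $F$. Add to $F$ the multiples of $1/M$ and at most $M-1$ quantiles of this remaining measure. We obtain at most $3M$ cells, each of length at most $1/M$ and with interior mass at most $R/M$. By Lemma 3 and (3),

$$
E_{3M}\le\frac{R}{(1-\beta)^2M^2}\le\frac{2\kappa_0}{(1-\beta)^2}\,Q^{-n\left(2+\frac{kb-2}{k+1}\right)}.
$$

Given a large $N$, take the largest $n$ with $3CnQ^n\le N$. Then $Q^n=N^{1-o(1)}$. Since $(kb-2)/(k+1)\to b$ as $k\to\infty$, a large fixed $k$ gives the bound on $E_N$. Lemma 1 gives the bound on $L_N$. ∎

*Remark 1:* If $\beta<1/2$, the hypothesis holds for almost every $r_2$, whatever the other parameters are. Indeed, raising $r_2$ by $x$ raises $V_{NS}$ by at least $x$ and $V_S$ by at most $\beta x/(1-\beta)$. The equation $V_S=V_{NS}$ therefore defines $r_2$ as a Lipschitz function of $\pi$. By Banach's indicatrix theorem, almost every level set of a Lipschitz function on $[0,1]$ is finite.

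## IV. Special Cases

We now take $\lambda_i=\mu_i$, the Gilbert–Elliott case of [1], and consider a link that eventually degrades for good. For $u>1$, put $\sigma=u+1/u$ and choose $\vartheta$ with $1\le\vartheta<\sigma/2$. Set

$$
r_0=\frac1{1+u^2},\qquad r_1=\frac12,\qquad\lambda_0=\mu_0=1,\qquad\lambda_1=\mu_1=q:=1-\frac{2\vartheta}{\sigma}. \tag{7}
$$

*Lemma 4 (A single threshold):* For $r_0<r_2<r_1$ there is a $\theta\in(0,1)$ such that sampling is optimal on $[0,\theta)$ and not sampling is optimal on $[\theta,1]$, where $V$ is constant. Moreover,

$$
\kappa(\{\theta\})\ge r_2-r_0,\qquad V(\pi)-V_{NS}(\pi)\ge(1-\beta)(r_2-r_0)(\theta-\pi)\quad(\pi<\theta). \tag{8}
$$

The map $r_2\mapsto\theta$ is a homeomorphism from $(r_0,r_1)$ onto $(0,1)$.

*Proof:* The function $U=V-r_2/(1-\beta)$ is convex and nonnegative, with $U(0)>0$. Since state $0$ is absorbing, $U(1)=0$. So $U$ is nonincreasing and its zero set is an interval $[\theta,1]$. Since $\gamma_2(\pi)\ge\pi$,

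$$
V(\pi)-V_{NS}(\pi)=U(\pi)-\beta U(\gamma_2(\pi))\ge(1-\beta)U(\pi).
$$

The left side is positive on $[0,\theta)$ and zero on $[\theta,1]$. It is thus optimal to sample until the belief enters $[\theta,1]$, and never afterwards.

Consider any rule that samples up to a stopping time $\tau\ge1$ and then stops. Put

$$
T_i=\mathbb E\Big[\sum_{t=1}^{\tau}\beta^{t-1}\,\Big|\,X_1=i\Big],\qquad R=\mathbb E\Big[\sum_{t=1}^{\tau}\beta^{t-1}(r_{X_t}-r_0)\,\Big|\,X_1=1\Big].
$$

With $\Delta=r_1-r_0$, we have $1\le T_i\le1/(1-\beta)$ and $\Delta\le R\le\Delta T_1$. The gain of this rule over never sampling is

$$
\ell_\tau(\pi)=(1-\pi)R-(r_2-r_0)\big(\pi T_0+(1-\pi)T_1\big),
$$

and $U=\max\{0,\sup_\tau\ell_\tau\}$. It follows that $\theta<1$ and

$$
\frac{\theta}{1-\theta}=\sup_\tau\frac{R\zeta-T_1}{T_0},\qquad\zeta=\frac1{r_2-r_0}.
$$

The slopes $R/T_0$ lie in $[\Delta(1-\beta),\Delta/(1-\beta)]$. So the supremum is continuous, strictly increasing and unbounded in $\zeta$. It vanishes at $\zeta=1/\Delta$, where $\tau=1$ attains it. This proves the last claim.

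We have $\ell_\tau(1)\le-(r_2-r_0)$. So a line $\ell_\tau$ that is positive at some $\pi'<\theta$ has slope at most $-(r_2-r_0)$. Letting $\pi'\uparrow\theta$ gives $U(\pi)\ge(r_2-r_0)(\theta-\pi)$ for $\pi<\theta$, and (8) follows. ∎

The belief update is affine in a suitable coordinate. With $\chi(0)=1$ and $\chi(1)=-1$,

$$
A_y=\begin{pmatrix}u^{\chi(y)}/\sigma&0\\ q/2&\vartheta/\sigma\end{pmatrix}\qquad(y=0,1).
$$

Put $w=\frac{1-q}{q}\cdot\frac{\pi}{1-\pi}$, and write $\pi(w)$ for the inverse map. Outcome $y$ sends $w$ to $g_y(w)=u^{\chi(y)}w/\vartheta+1$. For $v\in\{0,1\}^l$, let $S_j=\chi(v_1)+\dots+\chi(v_j)$. By induction, $v$ sends $w$ to

$$
g_v(w)=u^{S_l}\vartheta^{-l}(w+e_v),\qquad e_v=\sum_{j=1}^l\vartheta^ju^{-S_j}. \tag{9}
$$

We also have $P_v(\pi)(1-\gamma_v(\pi))=(1-\pi)(\vartheta/\sigma)^l$ and $\det A_v=u^{S_l}(\vartheta/\sigma^2)^l$. Consequently,

$$
P_v(\pi)\ge(1-\pi)\sigma^{-l},\qquad\frac{\det A_v}{P_v(\pi)}\ge(1-\gamma_v(\pi))\,u^{S_l}\sigma^{-l}. \tag{10}
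$$

The next property shows that noisy signals alone do not force a polynomial loss.

*Property 2 (An easy arm):* Take $u=2$ and $\vartheta=1$, so that $r_0=q=1/5$. For every $r_2\in(r_0,r_1)$, $E_N$ decays at least exponentially in $N$.

*Proof:* Write $\theta=\pi(w_\theta)$. Let $F_n$ be the set of $w\in(0,w_\theta]$ that some word $v$ of length less than $n$ carries to $w_\theta$ without exceeding $w_\theta$. By (9), the position after $j\ge1$ steps is at least $2^{S_j-1}$. So all $S_j$ are at most a fixed integer $K$, and $e_v\in2^{-K}\mathbb Z$. Since $w=2^{-S_{|v|}}w_\theta-e_v$, we get $|F_n|=O(n)$.

Expand (1) $n$ times on a component $I$ of $(0,1)\setminus\pi(F_n)$. Each branch either stays in $(0,\theta)$ or enters $(\theta,1)$, where $V$ is constant. As in (4), $\kappa(I)\le2\beta^n\kappa_0$. Now apply Lemma 3 with $h=1$. ∎

In that arm many histories lead to the same belief. To keep them apart, we take from now on an integer $k\ge2$ and

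$$
u=\frac{2k+1}{2k-1},\qquad m=2k^2,\qquad\vartheta=2^{1/m}. \tag{11}
$$

This is allowed because $\sigma/2=1+2/(4k^2-1)>1+1/m\ge\vartheta$. Below, $c$ and $C$ denote positive constants that depend only on $k$ and $\beta$ and may change from line to line.

A *block* is a word of length $m$ with equally many zeros and ones. Let $\mathcal B$ be the set of blocks, so that $B:=|\mathcal B|\ge2^m/(m+1)$. For a concatenation $v\in\mathcal B^n$, equation (9) becomes

$$
g_v(w)=2^{-n}(w+e_v).
$$

*Lemma 5 (Separation):* There is a $c_0\in(0,1/4]$ such that, with $\varepsilon_n=c_02^{-mn}$, distinct $v,v'\in\mathcal B^n$ satisfy $|e_v-e_{v'}|\ge4\cdot2^n\varepsilon_n$.

*Proof:* The partial sums $S_j,S'_j$ of the two words have the same parity and lie in $[-m/2,m/2]$. Define

$$
a_j=(4k^2-1)^{m/2}\;\frac{u^{-S_j}-u^{-S'_j}}{u^2-1}.
$$

Up to sign, $a_j$ is a sum of $|S_j-S'_j|/2$ numbers of the form $(4k^2-1)^{m/2}u^i$ with $|i|\le m/2$. Each of these is an odd integer. So the $a_j$ are integers bounded by $C$. If the words first differ at position $j_0$, then $a_{j_0}$ is odd and $a_j=0$ for $j<j_0$.

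The algebraic integer $\xi=\sum_{j=1}^{mn}a_j\vartheta^j$ is a fixed multiple of $e_v-e_{v'}$. If it were zero, then $a_{j_0}/\vartheta$ would be an algebraic integer. So would its $m$th power $a_{j_0}^m/2$, which is false.

The number $\vartheta$ has degree $m$, and all its conjugates have modulus $\vartheta$. The images of $\xi$ under the $m$ embeddings of $\mathbb Q(\vartheta)$ thus have modulus at most $C2^n$. Their product is a nonzero integer, so $|\xi|\ge(C2^n)^{-(m-1)}$. ∎

We next place the threshold. Let $e_-<e_+$ be the least and greatest values of $e_v$ over blocks, and put $H=[e_-,e_+]$. The last term of $e_v$ is $2$, so $e_-\ge2$. Every block maps each of $H$, $[0,e_++1]$ and $[0,e_++2]$ into itself. Hence some integer $\bar w$ bounds all positions visited by sequences of blocks started in $[0,e_++2]$, including positions inside a block.

Let $o$ be the word of $\bar w+1$ zeros. For $t\in H$, Lemma 4 provides a passive reward $r_2(t)$ whose threshold is

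$$
\theta=\pi(g_o(t)).
$$

The map $t\mapsto r_2(t)$ is a homeomorphism onto a compact interval $\mathcal R\subset(r_0,r_1)$. Since $u>\vartheta$, we have $g_0(w)\ge w+1$, and so $g_o(t)\ge\bar w+1$. By (8), there is a $c_1>0$ such that, for all $t\in H$,

$$
V-V_{NS}\ge c_1\quad\text{on }[0,\pi(\bar w)]. \tag{12}
$$

Suppose that $v'\in\mathcal B^n$ and $w'=g_{v'}^{-1}(t)\in(0,e_++2]$. The word $v'o$ carries $\pi(w')$ to $\theta$, and all earlier beliefs lie in $(0,\theta)$. On that interval $\kappa=\beta(\kappa^{A_0}+\kappa^{A_1})$. Applying the equality in (2) at each step, and then (8) and (10), gives

$$
\kappa(\{\pi(w')\})\ge\beta^{|v'o|}\,\frac{\det A_{v'o}}{P_{v'o}(\pi(w'))}\,\kappa(\{\theta\})\ge c\,(\beta/\sigma)^{mn}. \tag{13}
$$

A controller loses reward when it merges two reachable beliefs that have such a kink between them. We count these configurations by

$$
M_n(w,t)=\#\big\{(v,v')\in\mathcal B^n\times\mathcal B^n:\ \varepsilon_n\le g_{v'}^{-1}(t)-g_v(w)\le2\varepsilon_n\big\}.
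$$

*Lemma 6 (Interleaving forces loss):* Let $t\in H$, $r_2=r_2(t)$ and $w\in[0,e_++1]$. If $M_n(w,t)\ge2N$, then

$$
D_N\ge c\Big(\frac{\beta}{2\sigma}\Big)^{mn},\qquad L_N(\pi(w))\ge cN\Big(\frac{\beta^2}{2\sigma^2}\Big)^{mn}.
$$

*Proof:* List the points $g_v(w)$, $v\in\mathcal B^n$, as $w_1<w_2<\cdots$. By Lemma 5 they are at least $4\varepsilon_n$ apart, and so are the points $g_{v'}^{-1}(t)$. Call $w_i$ *marked* if one of the latter lies in $[w_i+\varepsilon_n,w_i+2\varepsilon_n]$. There are $M_n(w,t)\ge2N$ marked points, and (13) applies to each of the corresponding kinks. The map $\pi(\cdot)$ is bi-Lipschitz on $[0,e_++2]$, so distances in the two coordinates agree up to constants.

The intervals $[w_i,w_i+3\varepsilon_n]$ are disjoint. A function with $N$ affine pieces is therefore affine on $\pi([w_i,w_i+3\varepsilon_n])$ for some marked $w_i$. Within this interval, a second difference of $V$ centered at the kink is at least $c\varepsilon_n(\beta/\sigma)^{mn}$. It is also at most four times the approximation error. This proves the bound on $D_N$.

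Now fix an $N$-state controller. Let $W_j$ be its value from slot $j+1$ onward, discounted to that slot and maximized over the memory state. Put $f_j=V-W_j\ge0$. A randomized choice is a mixture of the two actions, so

$$
f_j\ge\min\big\{V-V_{NS},\ \beta(f_{j+1}^{A_0}+f_{j+1}^{A_1})\big\}. \tag{14}
$$

Write $\pi=\pi(w)$ and $f=f_{mn}$. Apply (14) backward along the prefixes of the words in $\mathcal B^n$, discarding all other branches. We obtain

$$
f_0(\pi)\ge\beta^{mn}\sum_{v\in\mathcal B^n}P_v(\pi)\min\{f(\gamma_v(\pi)),c_1\}. \tag{15}
$$

Indeed, the corresponding sum at any prefix is at most $c_1$, while the first term of the minimum in (14) is at least $c_1$ by (12).

The function $W_{mn}$ is a maximum of $N$ affine functions, so it has at most $N$ pieces. Discard the last point $\pi(w_i)$ in each piece. For each of the remaining marked points, of which there are at least $N$, the function $W_{mn}$ is affine on $[\pi(w_i),\pi(w_{i+1})]$.

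On such an interval $f$ is convex and nonnegative. It has a kink of size at least $c(\beta/\sigma)^{mn}$, at distance at least $c\varepsilon_n$ from both ends. Moving away from the kink on one of the two sides, $f$ grows with slope at least half that size. So $f\ge c\varepsilon_n(\beta/\sigma)^{mn}$ at one of the ends.

Each point is an end of at most two such intervals. Hence at least $N/2$ of the minima in (15) are at least $c\varepsilon_n(\beta/\sigma)^{mn}$. By (10), each has weight $\beta^{mn}P_v(\pi)\ge c(\beta/\sigma)^{mn}$. The bound on $L_N(\pi(w))$ follows. ∎

Separation does not by itself make the two families of points interleave. We obtain interleaving by averaging over the initial belief. Put

$$
\Gamma=\frac{B^2}{2^{m+1}},\qquad\text{so that}\qquad 1<\frac{2^{m-1}}{(m+1)^2}\le\Gamma\le2^{m-1}.
$$

*Lemma 7 (Interleaving occurs):* For a dense set of $t\in H$ there is a $c_t>0$ with the following property. For every $n\ge1$, some $w^{(n)}\in[0,e_++1]$ satisfies $M_n(w^{(n)},t)\ge c_t\Gamma^n$.

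*Proof:* Let $\nu$ be the law of $\sum_{i\ge1}2^{-i}e_{v^{(i)}}$, where the $v^{(i)}$ are independent uniform blocks. It is supported on $H$. For each $n$, it is the average of its images under the maps $g_v$, $v\in\mathcal B^n$.

The two extreme blocks map $H$ onto its two halves. Every closed dyadic subinterval of $H$ is therefore of the form $g_v(H)$ and has positive mass. Start from any such interval and repeatedly pass to a closed half that carries at least half of its mass. The limit point $t$ satisfies

$$
\nu([t-x,t+x])\ge c'_t\,x\qquad(0<x\le1)
$$

for some $c'_t>0$. The points obtained in this way are dense in $H$.

Fix such a $t$ and take $x=4^{-n}/2$. Each word $vv'\in\mathcal B^{2n}$ contributes mass $B^{-2n}$ supported on $g_{vv'}(H)$. So $g_{vv'}(H)$ meets $[t-x,t+x]$ for at least $c'_tB^{2n}4^{-n}/2$ words. For these words, $g_{vv'}^{-1}(t)$ is within $1/2$ of $H$. Next,

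$$
g_{v'}^{-1}(t)-g_v(w)=2^{-n}\big(g_{vv'}^{-1}(t)-w\big)=2^{-n}\big(4^nt-w-e_{vv'}\big). \tag{16}
$$

Each of these words is thus counted in $M_n(w,t)$ for all $w$ in an interval of length $2^n\varepsilon_n$. This interval lies in $[0,e_++1]$, because $2^{n+1}\varepsilon_n\le1/2$ and $e_-\ge2$. Hence

$$
\int_0^{e_++1}M_n(w,t)\,dw\ge\tfrac12c'_tB^{2n}2^{-n}\varepsilon_n=\tfrac12c'_tc_0\,\Gamma^n .
$$

Some $w$ attains at least the average. ∎

*Theorem 2 (Both exponents are sharp):* Let $\beta\in(0,1)$ and $\delta>0$. For all sufficiently large $k$, the arm given by (7) and (11) has a single threshold for every $r_2\in\mathcal R$, and the following hold.

1) For a dense set of $r_2\in\mathcal R$ there is an $a>0$ such that, for all $N\ge1$,

$$
E_N\ge D_N\ge aN^{-2-b-\delta},\qquad L_N\ge aN^{-2-2b-\delta}.
$$

2) For a dense $G_\delta$ set of $r_2\in\mathcal R$, we have $L_N(0)>N^{-2-2b-\delta}$ for infinitely many $N$.

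*Proof:* Lemma 4 gives the single threshold. Take $t$ from Lemma 7 and $r_2=r_2(t)$. Given $N$, let $n\ge1$ be least with $c_t\Gamma^n\ge2N$. Then $\Gamma^n=O(N)$. Lemma 6 gives an $a>0$, independent of $N$, such that

$$
D_N\ge aN^{-s_1},\qquad L_N\big(\pi(w^{(n)})\big)\ge aN^{-s_2},
$$

where

$$
s_1=\frac{m\log_2(2\sigma/\beta)}{\log_2\Gamma},\qquad s_2=\frac{m\log_2(2\sigma^2/\beta^2)}{\log_2\Gamma}-1.
$$

As $k\to\infty$, we have $\sigma\to2$ and $(\log_2\Gamma)/m\to1$. So $s_1\to2+b$ and $s_2\to2+2b$. For large $k$, then, $s_1<2+b+\delta$ and $s_2<2+2b+\delta$. This proves 1).

For 2), equation (16) shows that $M_n(w,t)$ depends only on $4^nt-w$. Take $t$ from Lemma 7 in the interior of $H$, and put $t_n=t-4^{-n}w^{(n)}$. Then $t_n\to t$ and $M_n(0,t_n)\ge c_t\Gamma^n$. The constants in Lemma 6 are uniform over $H$. So for all large $N$, with $n$ as above, the passive reward $r_2(t_n)$ gives

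$$
L_N(0)\ge aN^{-s_2}>N^{-2-2b-\delta}.
$$

For each $N_0$, the set of $r_2\in\mathcal R$ with $L_N(0)>N^{-2-2b-\delta}$ for some $N\ge N_0$ is therefore dense. It is also open, because the value of every strategy is Lipschitz in $r_2$ with constant $1/(1-\beta)$. Baire's theorem, applied to the intersection over $N_0$, completes the proof. ∎

*Remark 2:* Part 1) also covers a recommendation model in which a bored user stays bored while the item is shown, and one pause resets the user's state. Replace $\lambda_0$ and $\lambda_1$ by any common value $\lambda$, and replace $r_2$ by $r_2/(1-\beta)-\beta V(\lambda)$. The same $V$ solves (1), now with $V_{NS}\equiv r_2/(1-\beta)$. The matrices $A_0,A_1$ are unchanged and (12) still holds, so the proof applies as written.

## V. Discussion

Over arms with finitely many thresholds, the worst-case decay exponent is exactly $2+2b$ for $L_N$, and exactly $2+b$ for $E_N$ and $D_N$. These are $4$ and $3$ at $\beta=1/2$. At $\beta=0.9$, the value used in the figures of [1], they are about $2.30$ and $2.15$. The piecewise linearity reported there is thus not a consequence of the threshold structure. As $\beta\to1$, the exponent guaranteed by a single threshold falls to the value $2$ given by convexity alone.

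The hard arms have $\mu_0=1$. The values of all strategies are equicontinuous in the parameters. So, for any $N_0$, the bounds of Theorem 2.1 persist with $a/2$ for all $N\le N_0$ on an open set of arms with all probabilities in $(0,1)$. We have not proved that the exponents are sharp as $N\to\infty$ for a fixed arm of that kind.

We also do not know whether Theorem 2.2 can hold for all large $N$, or whether Theorem 1 needs its assumption on thresholds. Finally, Property 2 and Theorem 2 give exponential and polynomial decay within the same family (7). Finding the rate of an individual arm appears to be an arithmetic problem, like those posed by Bernoulli convolutions.
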